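# Curating Context from an Unbounded Pool: Minimax Regret with Rarely Relevant Instructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yang and Zhao (2026) showed that attention capacity bounds the best context file of an LLM agent, however many candidate instructions there are. Their regret bound for learning that file grows with the pool size $N$ and with the inverse of the smallest relevance probability. We determine the cost of removing both dependences when the gaps of absent instructions are sighted at a bounded total rate.

Assume tied and bounded loads, finite capacity, an unknown dilution curve of bounded elasticity, and a budget that fits any two instructions. Allow a fixed number of edits per epoch of $L\le T$ sessions. For $N\ge\lceil\log_2T\rceil^2$, the minimax regret over $T$ sessions, uniformly in the token price, is
$$\min\{N,T^{1/4}\}^{1/3}\,T^{2/3}+\sqrt{LT}$$
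up to logarithmic factors. For an unbounded pool and a fixed edit cap, the optimal exponent is therefore $3/4$. The $T^{3/4}$ lower bound holds even with a known, horizon-dependent curve, known gains and files of three instructions.

Without tied loads, regret can be of order $T/\log^2T$ for a known curve. Under monotone dilution and capacity alone, the minimax regret is $\Theta(T/\log T)$ for $L\le\sqrt T$.

## 1 INTRODUCTION

Consider an `AGENTS.md` whose main rule, "run the tests before finishing", matters in half of all sessions. Past transcripts have also suggested hundreds of narrow rules, such as "regenerate the parser after changing the grammar". Each is useful about once in a thousand sessions, but takes attention from the main rule in every session. Whether it belongs in the file depends on a small benefit that is seldom observed and a small loss that is buried in noise.

Liu, Yang and Zhao (2026) model this trade-off as an assortment problem with censored feedback. They motivate the model by a pool that keeps growing, and their bound on the optimal file size holds for every pool size $N$. Their learning guarantee (Theorem 2 and Corollary C.13) is for a fixed pool. With a known dilution curve, tied loads and $m$ edits per epoch of $L$ sessions, it has order
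$$\frac{NL}{m}+\Big(\frac{N}{p_{\min}}\Big)^{1/3}T^{2/3},\tag{1}$$
up to logarithms and factors that depend on the curve and the file size. Here $p_{\min}$ is the smallest relevance probability. If a session involves a bounded number of instructions on average, then $p_{\min}=O(1/N)$, and (1) gives no guarantee once $N\ge\sqrt T$.

This raises two questions. Can regret, like file size, be bounded independently of the pool? If so, which features of (1) survive?

The answer to the first is yes, provided that reviewers notice a fixed fraction of the gaps left by absent instructions and report a bounded number per session. Sightings then list the frequent candidates, and capacity bounds the value of the rest. However, the exponent $2/3$ does not survive. A rare instruction supplies data in proportion to its relevance, while its effect on the other instructions carries no such factor.

**Contributions.** All results assume summable sightings (Assumption 1) and concern bounds that are uniform in the token price.

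(i) Under tied loads, every policy has regret $\Omega(T^{3/4})$ on some pool. The instances meet all hypotheses of Theorem 2 of Liu et al. Their known curve depends on $T$ and has bounded slope (Theorem 1).

(ii) If the curve is unknown and $m$ is fixed, the edit cap costs $\tilde\Omega(\sqrt{LT})$, already with $O(\log^2T)$ candidates (Theorem 2).

(iii) One policy matches both bounds up to logarithms under tied loads, capacity and the regularity conditions of Assumption 3. It does not know the curve. Its regret does not depend on $p_{\min}$ or on the file size (Theorem 3).

(iv) Untied loads rule out every uniform rate $T^{1-c}$ with $c>0$ (Proposition 1). Under monotone dilution alone and $L\le\sqrt T$, the compliance mass determines the minimax regret up to constants (Theorem 4).

Section 2 sets up the model. Sections 3 and 4 treat learning with and without tied loads. All proofs are in the appendix.

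## 2 MODEL

**Primitives.** We use the model of Liu et al. A file is a subset $S$ of the pool $[N]$. Instruction $i$ has length $c_i>0$ and is relevant in a session with probability $p_i$. When loaded and relevant, it is followed with probability $q_i(S)\in[0,1)$. It then yields a gain in $[-1,1]$ with mean $r_i$. With $C(S)=\sum_{i\in S}c_i$ and token price $\kappa>0$, the gross value and the value of a file are
$$R_0(S)=\sum_{i\in S}p_ir_iq_i(S),\qquad R(S)=R_0(S)-\kappa C(S).$$
A file is feasible if $C(S)\le B$. Let $S^\star$ be a best feasible file, and let $Q(S)=\sum_{i\in S}q_i(S)$. The curator knows the lengths, $\kappa$ and $B$.

**Feedback.** For a loaded instruction, the curator sees whether it was relevant, whether it was then followed, and the gain if it was. An absent instruction is sighted with probability $\pi_i$. Draws are independent across instructions and sessions. We omit the harm flags of the original model, since our policies ignore them and our hard instances never raise them.

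**Regret.** The file starts empty and must stay feasible. Each epoch of $L$ sessions allows at most $m\ge2$ additions and removals in total. The regret is
$$\mathrm{Reg}_T=\sum_{t\le T}\big(R(S^\star)-\mathbb E\,R(S_t)\big).$$
Our policies wait $\tau=\lceil L/m\rceil$ sessions before each edit, which respects the cap.

**Assumption 1 (Summable sightings).** For known constants $\delta\in(0,1]$ and $\Pi\ge1$, we have $\pi_i\ge\delta p_i$ for all $i$, and $\sum_i\pi_i\le\Pi$.

It follows that $\sum_ip_i\le P:=\Pi/\delta$. Spurious candidates, with $p_i=0<\pi_i$, are allowed. Some such assumption is needed, because Theorem 3 of Liu et al. otherwise gives linear regret on pools of size about $mT/L$. In all our hard instances, $\pi_i=p_i$ and $\sum_ip_i\le1$.

**Assumption 2 (Monotone dilution).** $q_i(S')\ge q_i(S)$ whenever $i\in S'\subseteq S$.

Shared dilution is the special case $q_i(S)=\theta_ig(A(S))$, where $A(S)=\sum_{i\in S}a_i$ is the load. The curve $g$ is positive and nonincreasing, with $g(0)=1$. Loads are *tied* if $\theta_i=\lambda a_i$. Rescaling the loads and the argument of $g$ makes $\lambda=1$.

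**Assumption 3 (Tied loads with capacity).** Compliance is $q_i(S)=a_ig(A(S))$, and $B\ge2\max_ic_i$. For known constants $\bar a\ge1$ and $\bar Q,\alpha\ge2$,
$$0<a_i\le\bar a,\qquad xg(x)\le\bar Q,\qquad \Big|\ln\frac{g(x)}{g(y)}\Big|\le\alpha\Big|\ln\frac{1+x}{1+y}\Big|\quad(x,y\ge0).$$

The second inequality gives the capacity $Q(S)\le\bar Q$. The third bounds the elasticity of the curve. The logit curve $1/(1+x)$ and the hard limit $\min\{1,1/x\}$ both qualify. The curator knows neither $g$ nor the loads.

Constants in $O$, $\Omega$, $\lesssim$ and $\asymp$ may depend on $\delta,\Pi,\bar a,\bar Q,\alpha$ only. A tilde over $\Omega$ or $\Theta$ hides powers of $\log T$.

## 3 LEARNING UNDER TIED LOADS

### 3.1 Rare instructions

**Theorem 1 (Rare instructions force exponent 3/4).** Let $k\ge2$ and $n$ be integers with $2k\le n\le T^{1/4}$ and $\binom nk\ge\sqrt T/16$. There is a family of instances satisfying Assumptions 1 and 3, with $n+1$ candidates and files of at most $k+1$ instructions, on which every policy has worst-case regret at least
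$$\frac{n^{1/3}T^{2/3}}{512\,k^{4/3}}.$$
Only the loads are unknown, and no edit cap is needed. The common curve depends on $(n,k,T)$, is infinitely differentiable, and satisfies $(xg(x))'>0$.

For $T\ge256$, taking $k=2$ and $n=\lfloor T^{1/4}\rfloor$ gives $\Omega(T^{3/4})$. So the factor $N/p_{\min}$ in (1) cannot be replaced by a constant.

The instance has one frequent instruction and about $1/p$ rare ones of relevance $p$. Two of the rare ones are lighter than the rest by about $p$. They are the only pair that fits beside the frequent instruction without a loss of order $p$.

There are two ways to find them. Trying a pair takes $p^{-2}$ sessions, and there are $p^{-2}$ pairs. Weighing one instruction through its own compliance takes $p^{-3}$ sessions, and there are $p^{-1}$ instructions. Either search takes $p^{-4}$ sessions, so a loss of $p\approx T^{-1/4}$ persists throughout the horizon.

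### 3.2 The edit cap

In (1), the cost of the edit cap does not grow with the horizon. This relies on knowing the curve.

**Theorem 2 (An unknown curve makes the cap multiplicative).** Fix $m$. For all sufficiently large $T$ and all $L\le T$, there is a family satisfying Assumptions 1 and 3, with $N=\lceil\log_2T\rceil^2$, on which every policy has worst-case regret at least
$$\sqrt{LT}\big/(\log T)^{O(m)}.$$
Only the curve is unknown.

In this family the good files are those that use the token budget exactly. Any two of them differ by more than $2m$ edits. Each move between good files therefore spends a whole epoch on poor ones.

### 3.3 A matching policy

The policy first replaces each observed gain $X$ by a random sign with mean $X$. This changes no value and makes all its data discrete.

A *test* plays a file for a preset number $s$ of sessions. For each loaded instruction it records three frequencies: relevant; relevant and followed; and relevant and followed with a positive sign.

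Let $\ell=\lceil4\ln T\rceil$. A *model* is a choice of $(\tilde p,\tilde r,\tilde a,\tilde g)$ for the shortlist $I$ defined below that satisfies Assumption 3 and $\sum_i\tilde p_i\le P$. Tildes mark its predictions. It is *plausible* if each recorded frequency $\hat f$ for a member of $I$ and its prediction $\tilde f$ satisfy
$$\Big|\sqrt{\hat f}-\sqrt{\tilde f}\Big|\le\sqrt{\ell/s}.$$

**Algorithm 1.** The input is an accuracy $\epsilon\in\{1,\frac12,\frac14,\dots\}$. Put $n=\min\{N,\lceil6\Pi/\epsilon\rceil\}$ and $g_*=(1+2\bar a)^{-\alpha}$.

1. *Listen.* Keep the file empty for $1/\epsilon$ sessions. Let $I_0$ contain the sighted candidates with $\kappa c_i<1$. If $|I_0|>n$, stop editing.
2. *Screen.* Test each member of $I_0$ alone for $\ell/\epsilon^2$ sessions. Let $I$ contain those with empirical relevance at least $4\epsilon$. Let $o\in I$ have the largest relevant-and-followed frequency. If $I$ is empty or that frequency is at most $25\epsilon^2/g_*$, empty the file and stop editing.
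3. *Calibrate.* Test each pair $\{o,i\}\subseteq I$ for $\ell/\epsilon^2$ sessions. Then empty the file.
4. *Repeat the following round.*
   - (a) Choose a plausible model whose optimal value is within $\epsilon$ of the supremum over plausible models. If none exists, stop editing. Let $\tilde S$ be its optimal file, and let $S^j$ contain the $j$ members of $\tilde S$ with the largest $\tilde p_i$.
   - (b) Load $S^1,S^2,\dots$ in turn and *check* each. Put $\epsilon_j=\max\{\epsilon,1/j\}$ for $j<|\tilde S|$, and $\epsilon_j=\epsilon$ for $j=|\tilde S|$. For each $\eta=1,\frac12,\dots$ with $\eta\ge\epsilon_j$, play $S^j$ for $\ell/\eta^2$ sessions. The file *fails at scale $\eta$* if its average net gain is below $\tilde R(S^j)-\ell\eta$.
   - (c) If nothing fails, keep $\tilde S$ until the end.
   - (d) At the first failure, draw a fresh multiplier $\nu\in\{1,2,4,\dots,1/\epsilon\}$ with $\Pr(\nu\ge x)=1/x$ for each $x$ in that set. Test the failed file for $\ell n\nu/\eta^2$ sessions. Remove its instructions in reverse order and start a new round.

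**Theorem 3 (Regret without the pool size).** Under Assumptions 1 and 3, for $T\ge2$ and $L\le T$, Algorithm 1 with a suitable $\epsilon$ satisfies
$$\mathrm{Reg}_T\lesssim\Big(\min\{N,T^{1/4}\}^{1/3}T^{2/3}+\sqrt{LT/m}\Big)\ln^7T.$$

The long tests that weigh rare instructions run only on files already known to be good at the scale of the test. The random multiplier lets these tests handle files of every size. Building each file in order of relevance, with a check after every addition, keeps the time spent waiting for edits cheap.

**Corollary 1 (Minimax regret).** Fix $m$. Let $T$ be large, $L\le T$ and $N\ge\lceil\log_2T\rceil^2$. Over instances with at most $N$ candidates that satisfy Assumptions 1 and 3, the minimax regret is
$$\tilde\Theta\Big(\min\{N,T^{1/4}\}^{1/3}T^{2/3}+\sqrt{LT}\Big).$$

The first term follows from Theorem 1 with $k=\lceil\log_2T\rceil$ and $n=\min\{N-1,\lfloor T^{1/4}\rfloor\}$. Thus $p_{\min}$ can be removed from the learning term of (1). The remaining rate $N^{1/3}T^{2/3}$ is optimal until $N=T^{1/4}$. Beyond that point a larger pool costs nothing more, up to logarithms.

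## 4 LEARNING WITHOUT TIED LOADS

Tied loads let the curator weigh an instruction through its own compliance. A small departure from them can remove this channel.

**Proposition 1 (Nearly tied loads do not suffice).** Let $T\ge2$ and $k=\lceil\log_2(2T)\rceil$. There is a family of shared-dilution instances with $2k+1$ candidates on which every policy has worst-case regret at least $T/(1024k^2)$. The curve is known and depends on $T$. Assumptions 1 and 3 hold, except that $\theta_i=a_i$ is relaxed to $\theta_i\le a_i\le(1+\frac1{2k})\theta_i$.

Learning remains possible, slowly, with no parametric form at all. Let $M$ be nondecreasing, with $M(1)=1$ and $M(n)/n$ nonincreasing. It serves as an upper bound on the compliance mass of Liu et al.

**Theorem 4 (Compliance mass determines regret).** Let $T\ge3$, $L\le\sqrt T$ and $n=\lceil\ln T\rceil$. Over instances of any pool size that satisfy Assumptions 1 and 2 and have $Q(S)\le M(|S|)$, the minimax regret is
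$$\Theta\big(T\,M(n)/n\big).$$

So in this class, regret is uniformly sublinear exactly when $M(n)/n\to0$. Under a capacity, $M(n)=\min\{n,\bar Q\}$, the rate is $T/\log T$. Here dilution helps the curator, because it prevents a large number of unseen instructions from being valuable together.

## 5 RELATED WORK

**Context curation and assortment learning.** The closest work is Liu et al. (2026), which supplies the model, the bound (1) and a lower bound of order $NL/m$. We know of no earlier regret bound for this model that is uniform in the pool. For multinomial logit choice, Agrawal et al. (2019) obtain $\sqrt{NT}$ regret up to logarithms, and Dong et al. (2020) do so with few switches. Chen, Wang and Zhou (2021) remove $N$ when revenues are known and assortments are unconstrained. Our setting has unknown gains, setup costs and a budget.

**Rarely observed arms.** Wang and Chen (2017) remove the inverse of the smallest triggering probability from bounds for combinatorial bandits. They require an arm's influence on the reward to scale with its chance of being observed. Attention loads violate this condition, which Theorem 1 exploits. The listening stage is a missing-mass argument in the tradition of Good (1953).

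**Lower bounds.** We use the averaging argument of Auer et al. (2002), and hidden local changes to a curve as in Kleinberg and Leighton (2003). Hidden subsets are standard in oracle lower bounds. Chen, Han and Wang (2021) use them for adversarial bandits with nonlinear rewards. Our instances are stochastic and give feedback on each loaded item. Rates of the form $\sqrt{LT}$ are known for adversarial bandits with limited switching (Altschuler and Talwar, 2021). Theorem 2 obtains one from a token budget, using the classical greedy construction of Sidon-type sets.

**Upper bounds.** Counting how often an optimistic model can be refuted follows Russo and Van Roy (2013). The random multiplier spends equal expected effort at each scale, as do the restart schedules of Luby, Sinclair and Zuckerman (1993).

## 6 CONCLUSION

With summable sightings, attention capacity bounds regret as well as file size independently of the pool. For a fixed edit cap, the optimal rate is $T^{3/4}$ up to logarithms under Assumption 3, and $T/\log T$ under monotone dilution and capacity alone.

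These are worst-case statements. The hard instances use token prices that shrink with $T$, and the curves in Theorem 1 have bounded slope but no uniform bound on curvature. The optimal rate under bounded curvature remains open, as does the cost of the edit cap for a known curve and an unbounded pool. Algorithm 1 optimizes over all plausible models, and we make no claim about its running time.

## A PROOFS OF THE LOWER BOUNDS IN SECTION 3

### A.1 Proof of Theorem 1

*Instance.* For a parameter $0<p\le1/(16n)$, put
$$b=\frac1{4k},\qquad h=\frac pk,\qquad\omega=4h.$$
Since $n\ge2k$, we have $k\omega\le b/2$.

All lengths and gains equal one. Take $B=k+1$ and $\kappa B=pb/4$. Instruction $0$ has relevance $1/2$ and load $1/2$. Instructions $1,\dots,n$ have relevance $p$. Each $k$-subset $H\subseteq[n]$ defines an instance in which members of $H$ have load $b$ and the other rare instructions have load $b+\omega$. In the *null instance*, all rare instructions have load $b+\omega$.

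Let $g=1$ on $[0,\frac34]$ and $g=1-h$ on $[\frac34+\omega,1]$. Join these pieces smoothly with $-\frac12\le g'\le0$. Beyond $1$, continue $xg(x)$ smoothly as a concave function with positive derivative, bounded by $2$. Then $g$ is nonincreasing, $(xg)'>0$ and $(1+x)|g'|\le2g$. Assumptions 1 and 3 hold.

*Gap.* In instance $H$, the file $S_H=\{0\}\cup H$ has load $3/4$ and gross value $v=(1+p)/4$. The other feasible files are of three kinds.

- A file with instruction $0$ and $k$ rare instructions has load in $[\frac34+\omega,1]$. Its gross value is at most $(1-h)(v+pk\omega)\le v+pb/2-h/4=v-pb/2$.
- A file with instruction $0$ and fewer than $k$ rare instructions has load at most $3/4-b/2$. Its gross value is at most $v-pb/2$.
- A file without instruction $0$ has load at most $(k+1)(b+\omega)\le1/2$. Its gross value is at most $p/2\le v-pb/2$.

After token costs, each file other than $S_H$ loses at least $pb/4=p/(16k)$. The list also shows that, for $S\ne S_H$, the factor $g(A(S))$ is the same in instance $H$ and in the null instance.

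*Information.* We use $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ for Bernoulli laws. Consider the divergence from the null instance to instance $H$ in one session. Each loaded member of $H$ contributes at most $2p\omega^2/b=128p^3/k$. Instruction $0$ contributes only when $S_H$ is played, and then at most $h^2/2\le p^2$. No other observation contributes.

For a fixed feasible $S$ and a uniform $H$, we have $\mathbb E|S\cap H|\le k(k+1)/n$ and $\Pr(S=S_H)\le1/\binom nk$. By the chain rule, the divergence over $T$ sessions, averaged over $H$, is at most
$$\frac{192\,kp^3T}{n}+\frac{p^2T}{\binom nk}.$$
Choose $p=\frac1{16}(n/(kT))^{1/3}$. Then $p\le T^{-1/4}/16\le1/(16n)$, and the display is at most $\frac3{64}+\frac1{16}<\frac18$.

*Regret.* By Pinsker's and Jensen's inequalities, the expected fraction of sessions spent on $S_H$ in instance $H$, averaged over $H$, is at most $1/\binom nk+\frac14\le\frac12$. The average regret is at least $Tp/(32k)$, which is the stated bound. ∎

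### A.2 Proof of Theorem 2

*Lengths.* Put $d=\lceil\log_2T\rceil$, $N=d^2$ and $\bar c=(2N+1)^{2m}$. Choose integer lengths in $(\bar c,2\bar c]$ so that no nonempty signed sum of at most $2m$ of them vanishes. This can be done greedily, since each new length must avoid at most $(2N+1)^{2m-1}$ values.

Split the pool into $d$ groups of size $d$. For large $T$ we have $2^d>2d\bar c+1$, so two subsets of each group have equal total length. Removing their intersection gives disjoint nonempty subsets $X_l,Y_l$ of group $l$ with $C(X_l)=C(Y_l)$.

Set $B=\sum_lC(X_l)$, which exceeds $2\max_ic_i$ for $d\ge4$. Call a file *full* if $C(S)=B$. Distinct full files differ in more than $2m$ instructions.

*Loads.* Let $k$ be the least integer with
$$2^k\ge12(N+1)^m\sqrt{T/L}.$$
For large $T$, $k\le d$. Give every instruction load $1/2$, except that one member of $X_l$ has load $1/2+2^{-l-1}$ for each $l\le k$. All loads are multiples of $\omega=2^{-k-1}$.

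For $z\in\{0,1\}^k$, let $S_z$ take $X_l$ from each group with $z_l=1$, and $Y_l$ from every other group. These $2^k$ files are full. Their loads are distinct modulo $1/2$.

*Values.* Put $p_i=1/N$, $y=1/(4N)$ and $\beta=1/(B(N+1))$. Choose deterministic gains with
$$p_ir_i=y\Big(1+\frac{c_i}{Ba_i}\Big),$$
so that $0<r_i\le1/2$. Take $\kappa B=y\beta/2$. Under the logit curve,
$$R_0(S)=y-y\,\frac{1-C(S)/B}{1+A(S)}.$$
This equals $y$ on full files and is at most $y(1-\beta)$ on other feasible files.

Let $h=\beta\omega/4$. Instance $z$ has the curve
$$g_z(x)=\frac1{1+x}\exp\Big(h\max\Big\{0,\,1-\frac{|x-A(S_z)|}{\omega}\Big\}\Big).$$
Its logarithmic derivative lies in $[-2/(1+x),0]$ wherever it exists, and $xg_z(x)\le2$. So Assumption 3 holds. On attainable loads, $g_z$ differs from the logit curve only at $A(S_z)$, by the factor $e^h$.

Comparing with $S_z$, every file that is not full loses at least $y\beta/2$. Every file whose load is not $A(S_z)$ loses at least $yh$.

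*Counting.* Suppose that, up to some session, $K$ complete epochs have contained no full file. At most $K+1$ epochs, complete or not, contain no full file. The other epochs form at most $K+2$ runs of consecutive epochs.

Full files played in the same or adjacent epochs coincide, so each run contains a single full file. Every file in the run is within $m$ edits of it. Hence each run contains at most $(N+1)^m$ distinct files, and so does each remaining epoch. In all, at most $(2K+3)(N+1)^m$ distinct files have been played.

*Regret.* Run the policy with the logit curve. Let $t_0\le T$ be the last session by which at most $2^{k-1}$ distinct files have been played. For at least half of the vectors $z$, none of these files has load $A(S_z)$. Under the natural coupling, the run in each such instance agrees with the logit run through $t_0$.

If $t_0=T$, that run loses at least
$$Tyh\ge\frac{y\beta\sqrt{LT}}{192(N+1)^m}.$$
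Otherwise exactly $2^{k-1}$ files have been played. The count then gives $K\ge3\sqrt{T/L}-\frac32\ge\sqrt{T/L}$, and the run loses at least $KLy\beta/2\ge y\beta\sqrt{LT}/2$.

Since $y\beta=N^{-O(m)}$, averaging over $z$ proves the theorem. ∎

## B PROOF OF THEOREM 3

### B.1 Preliminaries

The first lemma uses the deletion argument of Proposition A.2 of Liu et al.

**Lemma B.1 (Removal).** Under Assumption 2, let $S$ be optimal among the feasible subsets of some pool. For every $S'\subseteq S$,
$$R(S')\ge R(S)-\sum_{i\in S\setminus S'}\big(p_iq_i(S)-\kappa c_i\big).$$
In particular, $\kappa c_i<1$ for all $i\in S$.

*Proof.* If some members of $S$ had $p_ir_i\le0$, deleting all of them would save tokens and lower no remaining compliance. This would improve $S$. So $p_ir_i>0$ on $S$, and members of $S'$ contribute at least as much in $S'$ as in $S$. Using $r_i\le1$ gives the inequality. The last claim follows from $S'=S\setminus\{i\}$. ∎

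We may assume that $T$ exceeds any fixed constant. We will choose $\epsilon\ge1/T$. Note that $n\epsilon\lesssim1$.

Every file played has token cost at most $\max\{2,P\}$. Indeed, it is a singleton, a pair, or a subset of a file with nonnegative value in some model. So every session loses $O(1)$.

*Concentration.* We use three bounds.

1. At most $n$ candidates are sighted in step 1. By the Chernoff bound, this fails with probability at most $2^{-6\Pi/\epsilon}\le\epsilon$.
2. Each frequency $\hat f$ from a test of length $s$, with mean $f$, satisfies $|\sqrt{\hat f}-\sqrt f|\le\sqrt{\ell/s}$. Since $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$, each such bound fails with probability at most $2e^{-\ell}$.
3. Each check at scale $\eta$ estimates $R$ within $O(\eta)$. The summands are independent and bounded, with total variance at most $P$ per session. Bernstein's inequality gives failure probability at most $2e^{-\ell}$.

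The file and length of each test or check are fixed before it starts. A union bound therefore shows that a violation has probability $O(\epsilon)$. We charge $O(\epsilon T)$ for this event and analyze the run up to its first violation. Until then, the true parameters are plausible.

*Shortlist.* Let $R_I^\star$ be the best value of a feasible subset of $I$. Instruction $i$ goes unsighted with probability at most $e^{-\delta p_i/\epsilon}$, and $p_ie^{-\delta p_i/\epsilon}\le\epsilon/\delta$. Instructions dropped in step 2 have $p_i\le9\epsilon$, while those kept have $p_i\ge\epsilon$. By Lemma B.1 and capacity, replacing $R(S^\star)$ by $R_I^\star$ costs $O(\epsilon)$ per session in expectation.

*Notation.* Put $u_i=p_ia_i$ and $v_i=u_i(1+r_i)/2$. For $S\subseteq I$, define
$$\phi=g(A(S)),\qquad U=\sum_{i\in S}u_i,\qquad W=\sum_{i\in S}(2v_i-u_i),\qquad V=\phi U.$$
Then $R_0=\phi W$, $|W|\le U\le P\bar a$ and $V\le P$. The three recorded frequencies have means $p_i$, $u_i\phi$ and $v_i\phi$. On singletons and pairs, $\phi\ge g_*$.

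If the policy stops in step 2, then $u_i\lesssim\epsilon^2$ on $I$. Hence $R_I^\star\lesssim n\epsilon^2\lesssim\epsilon$, and the empty file loses only $O(\epsilon)$ per session. Otherwise,
$$\sqrt{u_og_*}\ge4\epsilon,\qquad u_i\lesssim u_o\quad(i\in I).\tag{2}$$

Consider a plausible model and a test of $S\subseteq I$ of length $s$. Write $\zeta=\sqrt{\ell/s}$. The square roots of each true mean and its prediction differ by at most $2\zeta$. Consequently,
$$\big|\sqrt{\tilde q_i(S)}-\sqrt{q_i(S)}\big|\le\frac{4\zeta}{\sqrt\epsilon},\qquad\big|\sqrt{\tilde V(S)}-\sqrt{V(S)}\big|\le2\zeta\sqrt n.\tag{3}$$
The first bound follows from
$$\sqrt{p_i}\,\big|\sqrt{\tilde q_i}-\sqrt{q_i}\big|\le\big|\sqrt{\tilde p_i\tilde q_i}-\sqrt{p_iq_i}\big|+\big|\sqrt{\tilde p_i}-\sqrt{p_i}\big|.$$
The second is the reverse triangle inequality for the Euclidean norm.

### B.2 Calibration

After step 3, the only uncertainty that matters is in the common factor $\phi$.

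**Lemma B.2 (Calibration).** For a plausible model after step 3, put
$$\gamma=\tilde u_o/u_o,\qquad\psi=\gamma\tilde\phi,\qquad D=|\psi-\phi|\,U.$$
Then $\gamma\asymp1$, and on every $S\subseteq I$,
$$1+\tilde A\asymp1+A,\qquad|\tilde R-R|\le D+O(\epsilon),\qquad D\le|\tilde V-V|+O(\epsilon).$$

*Proof.* The singleton tests and (3) give $\tilde a_i\lesssim a_i+\epsilon$ and $a_i\lesssim\tilde a_i+\epsilon$. Summing and using $n\epsilon\lesssim1$ compares the loads.

Fix $i\in I$, and let $\sigma=\psi/\phi$ on the tested file $\{o,i\}$. The frequency for $o$ gives
$$|\sqrt\sigma-1|\sqrt{u_o\phi}\le2\epsilon.$$
By (2), $\sqrt\sigma\in[\frac12,\frac32]$, so $\gamma\asymp1$. For $x\in\{u_i,v_i\}$, the frequency for $i$ gives $|\sqrt{\sigma\tilde x/\gamma}-\sqrt x|\lesssim\epsilon$. Since $x\lesssim u_o$, we also have $|\sqrt\sigma-1|\sqrt x\lesssim\epsilon$. Hence $|\sqrt{\tilde x/\gamma}-\sqrt x|\lesssim\epsilon$, and
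$$|\tilde x/\gamma-x|\lesssim\epsilon\sqrt{p_ia_i}+\epsilon^2.$$
Sum over $i\in S$ and apply Cauchy–Schwarz:
$$|\tilde U/\gamma-U|+|\tilde W/\gamma-W|\lesssim\epsilon\sqrt{1+A}.$$
Capacity in the model gives $\psi\lesssim1/(1+\tilde A)\lesssim1/(1+A)$. Therefore
$$\tilde R-R=(\psi-\phi)W+O(\epsilon),\qquad\tilde V-V=(\psi-\phi)U+O(\epsilon),$$
and both remaining claims follow. ∎

### B.3 The number of rounds

If $S$ fails at scale $\eta$, then $\tilde R(S)-R(S)\ge\ell\eta-O(\eta)$. For large $T$, Lemma B.2 gives
$$D(S)\ge\ell\eta/2.\tag{4}$$
As $|\psi-\phi|\lesssim1$, this forces $U(S)\ge\epsilon$.

Define the *type* of the failure as
$$\big(\eta,\ \lfloor\log_2U(S)\rfloor,\ \lfloor\log_2(1+A(S))\rfloor\big).$$
There are $O(\ell^3)$ possible types. They depend on the true parameters and appear only in the analysis.

Fix a type. Let $\nu_i$ be the largest multiplier among its earlier tests that contained $i$, with $\nu_i=0$ if there is none. Put $\mu=\min\{1,n\epsilon\}$. Call a failed file $S$ *covered* if
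$$|\{i\in S:\nu_i<x\}|<\mu x\qquad\text{for all }x\in\{1,2,4,\dots,1/\epsilon\}.$$
In a covered file every $\nu_i\ge1$. Each value of $\nu_i$ below $1/\epsilon$ contributes at most $2\mu$ to $\sum_i1/\nu_i$, and the top value contributes at most $n\epsilon$. Thus
$$\sum_{i\in S}\frac1{n\epsilon\,\nu_i}\lesssim\ell.\tag{5}$$
This remains true later, since the $\nu_i$ only increase.

**Lemma B.3 (Covered failures have separated loads).** If $S'$ and, later, $S$ are covered failures of the same type, then $|A(S)-A(S')|>\epsilon(1+A(S))$.

*Proof.* Suppose not. Use the model and the values $\nu_i$ of the round in which $S$ fails. Put $\rho=\eta/V(S)$, and note that $\epsilon\lesssim\rho$.

Let $Z$ be any earlier tested file of this type. By Lemma B.2 and bounded elasticity, each of $\phi,\psi,U,V$ has comparable values on $Z$ and $S$. The test of $Z$ had $\zeta=\eta/\sqrt{n\nu}$ for its multiplier $\nu$. So (3) and Lemma B.2 give $D(Z)\lesssim\eta$. Hence, for a constant $C_1$,
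$$\Big|\frac{\psi(Z)}{\phi(Z)}-1\Big|\le C_1\rho.\tag{6}$$

If $C_1\rho>1/2$, then $V(S)\lesssim\eta$. Also $\psi(S)U(S)\lesssim\psi(S')U(S')\le V(S')+D(S')\lesssim\eta$. Thus $D(S)\lesssim\eta$, contradicting (4).

Now suppose $C_1\rho\le1/2$. For each $i\in S\cup S'$, choose a test $Z$ that attains $\nu_i$. By (3),
$$\Big|\sqrt{(\tilde a_i/\gamma)\,\psi(Z)}-\sqrt{a_i\,\phi(Z)}\Big|\le\frac{4\eta}{\sqrt{n\epsilon\nu_i}}.$$
Divide by $\sqrt{\psi(Z)}\asymp\sqrt{\phi(S)}$. Using (6) and $V(S)\lesssim\sqrt{\phi(S)}$, we get
$$\big|\sqrt{\tilde a_i/\gamma}-\sqrt{a_i}\big|\lesssim\rho\Big(\sqrt{a_i}+\frac1{\sqrt{n\epsilon\nu_i}}\Big).$$
By the reverse triangle inequality and (5), both $S$ and $S'$ satisfy
$$\big|\sqrt{\tilde A/\gamma}-\sqrt A\big|\lesssim\rho\sqrt{A+\ell}.$$
The sum of the two roots is $O(\sqrt{1+A})$, so $|\tilde A/\gamma-A|\lesssim\rho\sqrt\ell\,(1+A)$ on both files. Their true loads are close by supposition. Hence
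$$|\tilde A(S)-\tilde A(S')|\lesssim\rho\sqrt\ell\,(1+A(S)).$$

Bounded elasticity of the two curves now gives
$$\Big|\ln\frac{\psi(S)}{\psi(S')}\Big|\lesssim\rho\sqrt\ell,\qquad\Big|\ln\frac{\phi(S)}{\phi(S')}\Big|\lesssim\epsilon.$$
Together with (6) for $Z=S'$, this yields $|\ln(\psi(S)/\phi(S))|\lesssim\rho\sqrt\ell$. Moreover, $\psi(S)\asymp\psi(S')\asymp\phi(S')\asymp\phi(S)$. Therefore $D(S)\lesssim V(S)\rho\sqrt\ell=\eta\sqrt\ell$, which contradicts (4) for large $T$. ∎

**Lemma B.4 (Few rounds).** The expected number of failures before the first concentration violation is $O(\ell^4/\epsilon)$.

*Proof.* Fix a type. Within it, $1+A$ varies by at most a factor of two. So Lemma B.3 allows $O(1/\epsilon)$ covered failures.

At an uncovered failure, for some $x$, at least $\mu x$ members have $\nu_i<x$. With probability $1/x$, the fresh multiplier raises all of these values. The expected number of raises is therefore at least $\mu$. Only $O(n\ell)$ raises are possible in total. Hence the expected number of uncovered failures is $O(n\ell/\mu)=O(\ell/\epsilon)$. Sum over the $O(\ell^3)$ types. ∎

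### B.4 Summing the regret

Steps 1–3 cost $O(n\ell/\epsilon^2+n\tau)$.

In each round, optimism gives $\tilde R(\tilde S)\ge R_I^\star-\epsilon$. Members of $\tilde S\setminus S^j$ have $\tilde p_i\le P/j$. Applying Lemma B.1 and capacity within the model gives
$$\tilde R(S^j)\ge R_I^\star-O(\epsilon_j).$$
A file that reaches scale $\eta$ either passed at scale $2\eta$ or has $\eta=1$. It therefore loses $O(\ell\eta)$ per session against $R_I^\star$. A file that passes every scale loses $O(\ell\epsilon_j)$. A round thus has three costs.

- *Checks.* Scale $\eta$ costs $O(\ell^2/\eta)$. Over all scales and at most $n$ prefixes, this is $O(n\ell^2/\epsilon)$.
- *The test.* It costs $O(n\ell^2\nu/\epsilon)$. The multiplier is independent of the past and has mean $O(\ell)$.
- *Waiting for edits.* Each prefix is held for at most $2\tau$ extra sessions. The empty file and the failed file lose $O(1)$ per session. Since $\sum_j\epsilon_j\lesssim\ell$, the total is $O(\ell^2\tau)$.

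A file kept until the end loses $O(\ell\epsilon)$ per session. With Lemma B.4,
$$\mathrm{Reg}_T\lesssim\ell^7\Big(\epsilon T+\frac n{\epsilon^2}+\frac\tau\epsilon\Big).$$
Take $\epsilon$ to be the least power of two that is at least
$$\max\Big\{\big(\min\{N,T^{1/4}\}/T\big)^{1/3},\ \sqrt{\tau/T}\Big\}.$$
Since $n\lesssim\min\{N,1/\epsilon\}$, all three terms are $O(\epsilon T)$. Finally, $\sqrt{\tau T}\le\sqrt T+\sqrt{LT/m}$. ∎

## C PROOFS FOR SECTION 4

### C.1 Proof of Proposition 1

Use the instances of Appendix A.1 with $n=2k$ and $p=1/(32k)$. Keep the loads, but set $\theta_i=b$ for every rare instruction. Then $1\le a_i/\theta_i\le1+\omega/b=1+1/(2k)$.

The value of $S_H$ is unchanged and no other value increases. So every other file still loses at least $p/(16k)=1/(512k^2)$. Moreover, every file other than $S_H$ now has the same observation law as in the null instance.

A run on the null instance plays at most $T$ files, while $\binom{2k}k\ge2^k\ge2T$. For at least half of the sets $H$, it never plays $S_H$. The coupled run in each such instance is identical and loses at least $T/(512k^2)$. Average over $H$. ∎

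### C.2 Proof of Theorem 4

*Upper bound.* Keep the file empty for $s=\lceil\ln T/(24\Pi)\rceil$ sessions, and let $I$ be the sighted candidates. Play each feasible $S\subseteq I$ with $\kappa C(S)\le P$ for $\lceil\sqrt T\rceil$ sessions, moving through the empty file between trials. Then keep the file with the best empirical value. Files with $\kappa C(S)>P$ have negative value, so an optimal subset of $I$ is among those tried.

By independence,
$$\mathbb E\,4^{|I|}\le\prod_i(1+3s\pi_i)\le e^{3s\Pi}\lesssim T^{1/8}.$$
The trials and moves take $O(4^{|I|}\sqrt T)$ sessions, each losing $O(1)$. Each estimate has variance at most $P/\sqrt T$. So, given $I$, the selected file loses $O(2^{|I|}T^{-1/4})$ in expectation against the best subset of $I$. These costs total $O(T^{7/8})$.

It remains to bound the value of the unsighted instructions. By Lemma B.1, their expected cost per session is at most $\sum_{i\in S^\star}y_iq_i(S^\star)$, where
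$$y_i=p_ie^{-\delta p_is}\le\min\{p_i,\,1/(\delta s)\}.$$
Let $Z$ contain the $n$ members of $S^\star$ with the highest compliance, or all of them if there are fewer. Monotone dilution gives $\sum_{i\in Z}q_i(S^\star)\le Q(Z)\le M(n)$. Every other member then has compliance at most $M(n)/n$. Hence
$$\sum_{i\in S^\star}y_iq_i(S^\star)\le\frac{M(n)}{\delta s}+P\,\frac{M(n)}n\lesssim\frac{M(n)}n.$$
Since $M(n)\ge1$, the resulting regret $O(TM(n)/n)$ absorbs the $O(T^{7/8})$ term.

*Lower bound.* Put $k=\lceil\log_2(2T)\rceil$, $N=4k$ and $\theta=M(N)/(2N)$. Use unit lengths and gains, with $p_i=1/N$, $B=N$ and $\kappa N=\theta/8$.

For a hidden set $H$ of size $2k$, let $q_i(S)=\theta$ if $|S|\le k$ or $S\subseteq H$, and let $q_i(S)=0$ otherwise. The files with positive compliance are closed under taking subsets, so Assumption 2 holds. Also $Q(S)\le\theta|S|\le M(|S|)$. In the null instance, only files with $|S|\le k$ have compliance $\theta$.

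Call $S$ *revealing* if $|S|>k$ and $S\subseteq H$. A file that is not revealing has the null observation law and gross value at most $\theta/4$. Since $R_0(H)=\theta/2$, such a file loses at least $\theta/8$.

For a uniform $H$, a fixed file is revealing with probability at most $2^{-k}\le1/(2T)$. So, with probability at least $1/2$, a run on the null instance contains no revealing file, and the coupled run in instance $H$ is identical. The average regret is at least $T\theta/16$. Since $n\le N\lesssim n$, this is $\Omega(TM(n)/n)$. ∎
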